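# Energy Trading between Microgrids: A Short Proof of a Corrected Performance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao et al. (2017) state four guarantees for a Lyapunov controller of a microgrid: bounded queues, bounded delay, a feasible battery level, and average cost within $A/V$ of the optimum. As printed, their theorem is false. Its capacity condition is too weak, and several hypotheses are missing. We give a short, self-contained proof of a corrected theorem with the same four conclusions and constants. We assume that the peak service rate covers the peak arrivals. For the cost bound we also assume that all inputs, including prices and market offers, are i.i.d., that the delay parameter is at most the mean deferrable demand, and that the benchmark serves its demand. One invariant gives all the queue bounds, and one averaging inequality replaces the usual existence theorem for an optimal stationary policy. With the minimum price read as the least marginal cost of charging, two small changes to the battery rule recover the whole printed range of $V$. Examples show why the corrections are needed.

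## I. Introduction

A microgrid (MG) can absorb fluctuations in renewable supply by storing energy, postponing loads and trading with its neighbors. Lyapunov optimization coordinates these choices without forecasts. A parameter $V$ sets the balance between cost on one side and delay and battery size on the other.

Theorem 1 of Qiao et al. [1] quantifies this balance. The usual proof of such a theorem runs a separate induction for each queue. It then compares the controller with an optimal stationary randomized policy, whose existence is a further theorem. We use a single queue induction and need no such policy. Because the statement in [1] is false as printed, we also correct it. Our contributions are as follows.

- For the controller that solves the per-slot problem of [1], we prove the printed queue and delay bounds for every $V>0$, provided the peak service rate covers the peak arrivals. We prove the printed cost bound under the i.i.d. hypothesis (H) below, against every policy that serves its demand, even one that knows the future.
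- We prove the printed battery bound when the capacity is larger by one maximal charge plus one maximal discharge. In general this amount cannot be reduced.
- Under the same hypotheses, we obtain all four conclusions on the entire printed range of $V$ by letting the battery saturate and changing its offset. Here and throughout, $P^{\min}$ is a lower bound on the marginal cost of charging.

Section II reviews earlier proofs and Section III gives the model. Section IV contains the algorithm and its analysis. Section V presents the counterexamples, and Section VI concludes.

## II. Related Works

The closest proofs are those of Neely, Tehrani and Dimakis [2] for deferrable loads and Urgaonkar et al. [3] for storage. Guo, Pan and Fang [4] treat both features together. Our delay argument comes from [2], and the quadratic drift estimate is standard [5]. The battery thresholds come from [3], whose capacity condition includes the two rate terms missing from [1].

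For the cost bound, [2] and [3] quote the existence of an optimal stationary randomized policy. The streamlined account in [6] works with the closed convex set of achievable averages and quotes from [5] that it determines the optimum. The later trading paper [7] appeals to Carathéodory's theorem. In [1], the comparison with the optimum is asserted without derivation.

We replace this step with weak duality, proved directly in Lemma 2. It needs no randomized policy, convex set of averages or attained optimum. The idea is borrowed: queues are treated as Lagrange multipliers in [8], stochastic dual iterations are analyzed in [9], and [10] bounds an offline optimum by an expected dual function. Treating a full battery as a projection is also known; see, for example, [11]. What we add is the resulting short proof for this model, the joint queue invariant, the estimate in Theorem 2 and the counterexamples. No proof below relies on a cited result.

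## III. System Model and Trading Framework

### A. System Model

We fix one MG, omit its index, and write $y^+=\max\{y,0\}$.

*1) Energy Generation and Purchase.* In slot $t$ the MG harvests $R(t)\ge0$ and buys $G(t)\ge 0$ from the macrogrid at price $P(t)\in[0,P^{\max}]$. A trade is a pair $(e,m)$, where $e$ is the net energy received and $m$ is the net payment. In the notation of [1],
$$e=\sum_l(\hat x_{il}-\hat y_{il}),\qquad m=\sum_l(\hat\beta\hat x_{il}-\hat\alpha\hat y_{il}).$$
The trades available in slot $t$ form a nonempty compact set $\mathcal M(t)$, and these sets are uniformly bounded. The expenditure is $U=PG+m$.

*2) Energy Storage.* Let $u=C-D$ be the net charge. Using one signed variable rules out simultaneous charging and discharging. The battery has capacity $B^{\max}$ and evolves by
$$B(t+1)=B(t)+u(t).\tag{1}$$

*3) Load Service.* The immediate demand $I(t)\ge0$ has finite mean. The deferrable demand $T(t)\in[0,T^{\max}]$ joins a first-in-first-out queue, which receives service $J(t)$. For a constant $\varepsilon>0$, which also plays the role of $\varepsilon^{\max}$ in [1], the backlog and the delay queue satisfy
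$$Q(t+1)=(Q(t)-J(t))^++T(t),\tag{2}$$
$$Z(t+1)=(Z(t)-J(t))^++\varepsilon 1_{Q(t)>0}.\tag{3}$$
Given the input $\omega=(R,I,T,P,\mathcal M)$, the set $\mathcal A(\omega)$ consists of the actions $a=(u,J,G,e,m)$ with
$$\begin{gathered}-D^{\max}\le u\le C^{\max},\quad 0\le J\le J^{\max},\quad G\ge0,\quad (e,m)\in\mathcal M,\\ I+J+u\le R+G+e.\end{gathered}\tag{4}$$
All inputs and policies are taken to be measurable.

### B. Problem Formulation

*1) Time Average Cost Minimization.* The benchmark is
$$\textbf{P1:}\qquad P_1^*=\inf\ \liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,U(t).$$
The infimum is over all policies, causal or not, that satisfy (1)–(4), $0\le B(t)\le B^{\max}$ and $\mathbb E\,Q(n)/n\to0$. The last condition says that the deferrable demand is served. In [1], service is required in the text but omitted from the displayed problem.

*2) Discussion of the System Model.* We assume throughout that
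$$J^{\max}\ge\max\{T^{\max},\varepsilon\}.\tag{5}$$
For cost bounds only, we also assume:

**(H)** The inputs $\omega(t)$ are i.i.d. and unaffected by the MG's decisions, and $\varepsilon\le\mathbb E\,T(t)$.

The theorem in [1] omits (5) and asks only that $R,I,T$ be i.i.d. Example 3 shows that this is insufficient. Conditions of the same kind as (5) and (H) appear in [2].

The price bounds enter through two exchanges, neither of which changes the trade.

- **(E1)** Raising $u$ or $J$ by $s$ within its range, and raising $G$ by $s$, preserves (4) and costs at most $P^{\max}s$.
- **(E2)** If $0<s\le u$, then $u$ can be lowered by $s$, with $G$ adjusted, so that (4) is preserved and at least $P^{\min}s$ is saved.

The constant $P^{\min}$ is not defined in [1]. We take it to be any number in $[0,P^{\max}]$ for which (E2) holds. The value $0$ always qualifies, and is the appropriate one when free surplus energy can charge the battery. The lowest grid price qualifies if $R+e\le I$ always holds, because then $G\ge u$.

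## IV. Algorithm

### A. The Per-Slot Problem

For $V>0$, the constants of [1] are
$$Q^{\max}=VP^{\max}+T^{\max},\qquad Z^{\max}=VP^{\max}+\varepsilon,\qquad \Theta=VP^{\max}+T^{\max}+\varepsilon,$$
$$A=(J^{\max})^2+\tfrac12\left[(T^{\max})^2+\varepsilon^2+\max\{C^{\max},D^{\max}\}^2\right].$$
The printed range $V<V^{\max}$ is
$$V(P^{\max}-P^{\min})<B^{\max}-T^{\max}-\varepsilon.\tag{6}$$

Put $X(t)=B(t)-\Theta-D^{\max}$ and $K(t)=(Q(t),Z(t),X(t))$. For $k=(q,z,x)$, define
$$F(k,\omega,a)=VU+q(T-J)+z(\varepsilon-J)+xu.$$
In each slot the algorithm chooses
$$a(t)\in\operatorname*{arg\,min}_{a\in\mathcal A(\omega(t))}F(K(t),\omega(t),a),\tag{7}$$
breaking ties without knowledge of the future. Up to terms independent of $a$, this is problem P4 of [1] with the per-slot constraints of its P3. As in [1], the capacity is not a constraint of (7). A minimizer exists, since one may take $G=(I+J+u-R-e)^+$ and the other variables range over a compact set.

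**Lemma 1.** *Every solution of (7) satisfies:*

*(a) if $Q+Z>VP^{\max}$, then $J=J^{\max}$;*

*(b) if $u<0$, then $X\ge -VP^{\max}$;*

*(c) if $u>0$, then $X\le -VP^{\min}$.*

**Proof.** By (E1), raising $J$ by $s$ changes $F$ by at most $(VP^{\max}-Q-Z)s$, and raising $u$ by $s$ changes it by at most $(VP^{\max}+X)s$. By (E2), lowering a positive $u$ by $s$ changes it by at most $-(VP^{\min}+X)s$. If a claim failed, the corresponding exchange would be feasible for small $s$ and would decrease $F$. ∎

**Lemma 2.** *Assume (H), and let $g(k)=\mathbb E\min_{a\in\mathcal A(\omega(0))}F(k,\omega(0),a)$. Then $g(k)\le VP_1^*$ for every fixed $k=(q,z,x)$ with $q,z\ge0$.*

**Proof.** Take any policy feasible for P1 and mark its variables with a prime. By (1) and (2), $|\sum_{t<n}u'(t)|\le B^{\max}$ and $\sum_{t<n}(T(t)-J'(t))\le Q'(n)$. Since $\varepsilon\le\mathbb E\,T(t)$,
$$n\,g(k)\le\sum_{t<n}\mathbb E\,F(k,\omega(t),a'(t))\le V\sum_{t<n}\mathbb E\,U'(t)+(q+z)\,\mathbb E\,Q'(n)+|x|B^{\max}.$$
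Divide by $n$, take the lower limit, and then take the infimum over policies. ∎

Because $k$ is fixed, it does not matter how the competing policy depends on the past or the future. This is why no stationary policy is needed.

### B. Algorithm Analysis

**Theorem 1.** *Let $V>0$ and assume (5). Run (7) from a fixed state with $0\le B(0)\le B^{\max}$ and with $Q(0),Z(0)\ge0$ satisfying the bounds in part 1. Parts 1–3 hold for every input sequence.*

1. *For all $t$, $\;Q(t)\le Q^{\max}$, $\;Z(t)\le Z^{\max}$ and $Q(t)+Z(t)\le\Theta$.*

2. *Demand that arrives in slot $t_0$, and so enters the queue at $t_0+1$, is completed by slot $t_0+1+\delta^{\max}$, where $\delta^{\max}=(Q^{\max}+Z^{\max})/\varepsilon$.*

3. *For all $t$, $\;X(t)\ge-\Theta-D^{\max}$. If*
$$V(P^{\max}-P^{\min})\le B^{\max}-T^{\max}-\varepsilon-C^{\max}-D^{\max},\tag{8}$$
*then also $X(t)\le B^{\max}-\Theta-D^{\max}$. Together these say $0\le B(t)\le B^{\max}$.*

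4. *Under (H),*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,U(t)\le P_1^*+\frac AV.$$

**Proof.** Variables without an argument refer to slot $t$.

1) The three bounds together are equivalent to
$$W(t):=(Q-T^{\max})^++(Z-\varepsilon)^+\le VP^{\max}.$$
By (2) and (3), $W(t+1)\le(Q-J)^++(Z-J)^+$. If $Q+Z\le VP^{\max}$, the right side is at most $VP^{\max}$. Otherwise $J=J^{\max}$ by Lemma 1(a), and the right side is at most $W(t)$ by (5). The claim follows by induction.

2) Suppose the demand is unfinished after the $n\ge 0$ slots $t_0+1,\dots,t_0+n$. Over these slots $Q>0$ and $\sum J<Q(t_0+1)\le Q^{\max}$. Summing (3) gives
$$Z^{\max}\ge Z(t_0+n+1)\ge n\varepsilon-\textstyle\sum J>n\varepsilon-Q^{\max}.$$
So $n<\delta^{\max}$. For the largest such $n$, the demand is completed in slot $t_0+1+n$.

3) We have $B(t+1)=X+\Theta+D^{\max}+u$. When the battery discharges, Lemma 1(b) gives $B(t+1)\ge\Theta-VP^{\max}\ge0$. When it charges, Lemma 1(c) gives $B(t+1)\le\Theta-VP^{\min}+D^{\max}+C^{\max}$, which is at most $B^{\max}$ under (8).

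4) Let $L=\frac12(Q^2+Z^2+X^2)$. For $y,j,b\ge0$,
$$\big((y-j)^++b\big)^2\le(y-j)^2+2yb+b^2=y^2+j^2+b^2+2y(b-j).$$
Apply this to $(Q,J,T)$ and $(Z,J,\varepsilon)$, and expand $(X+u)^2$, to get
$$L(t+1)-L(t)+VU(t)\le A+F(K(t),\omega(t),a(t)).\tag{9}$$
The last term is the minimum in (7). It is integrable because $K(t)$ is bounded and $\mathbb E\,I(t)<\infty$. Since $K(t)$ is independent of $\omega(t)$, its expectation is $\mathbb E\,g(K(t))$, which is at most $VP_1^*$ by Lemma 2. Summing over $t<n$ and using $L(n)\ge0$ gives
$$\frac1n\sum_{t<n}\mathbb E\,U(t)\le P_1^*+\frac AV+\frac{L(0)}{Vn}.\qquad∎$$

Only the upper battery bound restricts $V$, and Example 1 shows that it can fail under (6). To recover the printed range, define the *saturating algorithm with offset $\gamma$* as follows. Solve (7) with $X=B-\gamma$. Then truncate $u$ so that $B+u\in[0,B^{\max}]$, adjusting $G$ by (E1) or (E2).

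**Theorem 2.** *Assume (5) and the initial conditions of Theorem 1. Let $V>0$, $\gamma\ge VP^{\max}$ and $\eta=(\gamma-VP^{\min}-B^{\max})^+$. The saturating algorithm satisfies parts 1 and 2 of Theorem 1 and keeps $0\le B(t)\le B^{\max}$. Under (H), it satisfies part 4 with $A+\eta^2/2$ in place of $A$.*

*In particular, under (H) and for every $V$ in the printed range (6), the offset $\gamma=\Theta$ gives all four conclusions with the printed constants. The original offset $\gamma=\Theta+D^{\max}$ gives a cost gap of at most $2A/V$.*

**Proof.** Parts 1 and 2 rest on Lemma 1(a), which is unaffected. The battery bound holds by construction. It remains to see how a truncation of size $s$ changes the left side of (9).

If the battery empties, $X(t+1)$ moves from $-\gamma-s$ to $-\gamma$. By (E1), the change is at most $(VP^{\max}-\gamma)s-s^2/2\le0$.

If the battery fills, then $s\le u$, and $X(t+1)$ moves from $B^{\max}-\gamma+s$ to $B^{\max}-\gamma$. By (E2), the change is at most $\eta s-s^2/2\le\eta^2/2$.

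Thus (9) holds with $A+\eta^2/2$, its last term still being the minimum in (7), and part 4 follows as before. Under (6), $\gamma=\Theta$ gives $\eta=0$. The offset $\gamma=\Theta+D^{\max}$ gives $\eta\le D^{\max}$, so $\eta^2/2\le A$. ∎

### C. Double Auction

The exchanges in Lemma 1 leave the trade fixed. Parts 1–3 therefore hold for any bids and any auction, including those of [1], as long as $(u,J,G)$ minimizes $F$ once the trade is known.

Part 4 requires i.i.d. trading opportunities and a trade chosen by (7). This covers a price-taking MG, and also an imposed i.i.d. auction outcome, for which $\mathcal M(t)$ is a single point. We do not claim that the closed-form bids of [1] solve (7). Nor do we claim part 4 for a market driven by the other MGs' queues, since such a market need not satisfy (H).

A weaker guarantee does hold for general markets. Suppose the MG can always decline to trade, so that $(0,0)\in\mathcal M(t)$. Suppose also that $(R,I,T,P)(t)$ is i.i.d. and independent of $K(t)$, and that $\varepsilon\le\mathbb E\,T(t)$. The last term of (9) is then at most the minimum without trade. Applying Lemma 2 with $\mathcal M=\{(0,0)\}$ bounds the average cost by the MG's stand-alone optimum plus $A/V$.

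## V. Numerical Examples

All values below are exact. There is no trading unless stated, and $Q(0)=Z(0)=0$ and $P^{\min}=0$.

### A. The Capacity Condition

**Example 1 (the printed battery bound fails).** Take $R\equiv2$, $I\equiv0$, $T\equiv1$ and
$$V=P^{\max}=\varepsilon=J^{\max}=C^{\max}=D^{\max}=1.$$
Let the prices be i.i.d. and uniform on $\{0,1\}$. Then (5) and (H) hold, and $X=B-4$. Condition (6) reads $B^{\max}>3$, while (8) reads $B^{\max}\ge5$.

The harvest covers every choice of $J$ and $u$, so (7) selects $u=1$ whenever $B<4$. For any $B^{\max}\in(3,5)$, an initial level with $B^{\max}-1<B(0)<\min\{4,B^{\max}\}$ overflows in one slot. Hence (6) is insufficient, and (8) is sharp here.

Changing the offset to $\Theta=3$ without saturation does not help: take $B^{\max}=3.5$ and $B(0)=2.75$.

**Example 2 (saturation alone does not restore the printed theorem).** Keep the original offset and let the battery saturate. Take $R\equiv0$, $I\equiv1$, $T\equiv0.1$ and
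$$V=C^{\max}=D^{\max}=1,\quad \varepsilon=J^{\max}=0.1,\quad P^{\max}=17,\quad B(0)=B^{\max}=17.3.$$
Let the prices be i.i.d. and uniform on $\{0,1.8\}$. Then (5), (6) and (H) hold, $A/V=0.52$, and $X=B-18.2$. The cost is $P(1+J+u)$. It is linear in $u$, so imposing the capacity inside (7) would give the same battery decisions.

A full battery has $X=-0.9$. It stays full at price $0$ and discharges one unit at price $1.8$. One unit below full, $X=-1.9$ and it recharges at either price. These two states have frequencies $2/3$ and $1/3$, so the average of $Pu$ is
$$\tfrac23(-0.9)+\tfrac13(0.9)=-0.3.$$
Since $Q$ is bounded, $\sum_t(0.1-J(t))$ is finite. The average of $PJ$ is therefore the same as for $J\equiv0.1$.

Now consider the policy with $J\equiv0.1$ that charges one unit at price $0$ and discharges one unit at price $1.8$ whenever it can. Its level is asymptotically uniform on the 18 values $0.3,1.3,\dots,17.3$. Its average of $Pu$ is $-0.9\cdot\frac{17}{18}=-0.85$. The algorithm's gap is thus at least $0.55>A/V$.

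The failure persists if the price $17$ is attained with a small enough probability. Both finite chains have a single recurrent class, so their averages vary continuously.

### B. The Remaining Hypotheses

**Example 3.** Let $R\equiv I\equiv0$, $T\equiv1$ and $C^{\max}=D^{\max}=0$. Take $B^{\max}$ large enough for (6).

- *Service rate.* If $J^{\max}<1$, then $Q$ diverges. If $J^{\max}<\varepsilon$, then $Z$ diverges.
- *Service in the benchmark.* Let $P\equiv1$ and $\varepsilon=J^{\max}=1$. The algorithm pays $1$ per slot on average, while a benchmark allowed to ignore its queue pays $0$. Part 4 would fail for $V>A$.
- *Delay parameter.* Let $P\equiv1$ and $\varepsilon=J^{\max}=2$. Boundedness of $Z$ forces an average cost of $2$, while $P_1^*=1$. Part 4 fails for $V>A=6.5$.
- *I.i.d. market.* Let $P\equiv P^{\max}=2$, $\varepsilon=1$, $J^{\max}=2$ and $V=20$, so that $A/V=0.25$ and $Q^{\max}=41$. In alternate blocks of 100 slots, the market offers up to two units per slot at unit price $1$. In the other blocks it is closed. Buying only from the market shows $P_1^*\le1$. The algorithm must buy at least 59 units from the grid in each closed block, so its average cost is at least $1+59/200>1.25$. The same computation applies to a grid price that alternates between $1$ and $2$ in such blocks.

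## VI. Conclusion

The four guarantees of [1] follow from two exchanges, one queue invariant and a drift estimate combined with weak duality. They require the service condition (5), and the cost bound also requires (H) and a benchmark that serves its demand. The original battery rule needs the larger capacity (8), while the saturating rule with offset $\Theta$ attains the printed constants on the printed range. We have not proved a bound against the trading optimum when the market responds to the participants' queues. Example 3 shows that such a bound needs some assumption on the market.
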